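# Exact qualification conditions for higher-order Mond–Weir duality in convex set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the higher-order Mond–Weir dual of Li, Teo and Yang for cone-convex set-valued problems in Banach spaces. The objective cone is solid, but the constraint cone need not be. We replace the pseudo-Lipschitz hypothesis of their strong duality theorem by a weaker linking condition of order $m$. Under this condition, and along critical directions for which the domains of the two derivatives meet, strong duality is equivalent to calmness. For closed epigraphs and prescribed closed domains, with one free real variable admitted, linking of the domains is necessary and sufficient for all calm problems to have this property. If the closed domains have more than one common point, we also characterize strong duality at all solutions of all such problems, without the extra variable, by a condition strictly weaker than that of Attouch and Brezis.

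*MSC:* 90C29; 90C46; 49J53

*Keywords:* Set-valued optimization; Higher-order contingent derivative; Mond–Weir duality; Qualification condition

## 1. Introduction

A strong duality theorem turns a solution of a minimization problem into a solution of its dual. Even for convex problems, such a theorem needs a qualification condition. It is natural to ask how far that condition can be weakened.

In [19], Weir and Mond developed duality for weak minima of multiobjective programs. In [8], Corley treated Lagrangian duality for set-valued mappings, and in [14], Sach and Craven used tangent derivatives to obtain Wolfe and Mond–Weir duals. In [12], Li, Teo and Yang introduced a Mond–Weir dual in which the objective $F$ and the constraint $G$ enter through two separate $m$th-order contingent derivatives. Their strong duality theorem [12, Theorem 4.2] assumes cone-convexity, a solid constraint cone $D$, a Slater-type condition, the pseudo-Lipschitz property of $G+D$, and directions leading to points of the epigraphs.

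Later work changed the derivative, and with it the dual. Chen, Li and Teo [7] used weak epiderivatives, Wang and Li [18] used weakly generalized adjacent epiderivatives, and Anh [1] used Studniarski derivatives. In [17], Tung worked with second-order asymptotic epiderivatives. In [16], Tang and Yu obtained optimality conditions with separated radial derivatives, together with mixed-type duality. To our knowledge, the exact range of validity of the theorem in [12] has not been determined.

Differentiating $F$ and $G$ separately is related to sum rules. The classical conditions for convex sum rules are those of Robinson [13] and of Attouch and Brezis [2]. The latter requires that $\operatorname{cone}(A-B)$ be a closed subspace, where $A$ and $B$ are the two domains. In [5], Burachik and Jeyakumar gave a weaker dual condition, which depends on the functions. In [9], Durea and Strugariu derived first- and second-order tangent calculus from metric subregularity. In [15], Scott removed qualifications in finite dimensions by first restricting the domains. The closest precedent for our necessity results is [10], where Ernst and Théra showed that the Moreau–Rockafellar–Robinson condition is, in a suitable sense, necessary for the exact conjugate sum formula in Banach spaces. We borrow from them the idea of testing a domain condition against a whole class of convex data.

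In this paper, we keep the cone-convexity and the derivatives of [12], and introduce a linking condition of order $m$. It gives three results.

- Under the linking condition, strong duality is equivalent to calmness, for all critical directions along which the domains of the two derivatives meet (Theorem 4.2). The cone $D$ may have empty interior. The proof avoids the product rule used in [12], which can fail for these directions.
- For closed epigraphs and prescribed closed domains, with one free real variable admitted, linking is the weakest domain condition at a given point and along given directions (Theorem 4.4).
- For closed epigraphs and closed domains $A,B$ with more than one common point, the weakest domain condition that works at all points is $\operatorname{cone}(A-B)=L(A)+L(B)$. Here $L(K)$ is the closed linear span of $K-K$ (Theorem 4.5). The sum need not be closed, and the subdifferential sum rule may fail.

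Section 2 introduces the linking condition for convex sets. Section 3 relates it to higher-order derivatives and constructs the functions needed for counterexamples. Section 4 contains the duality theorems, the necessity results and examples.

## 2. Preliminaries and higher-order tangent sets

Let $X,Y,Z$ be real Banach spaces with $Y\ne\{0\}$. Let $S\subset Y$ be a pointed closed convex cone with $\operatorname{int}S\neq\emptyset$, and let $D\subset Z$ be a closed convex cone. Their positive polar cones are $S^+$ and $D^+$. Products carry the maximum norm, and $\mathbb B$ denotes a closed unit ball. We put $\operatorname{cone}K=\bigcup_{t>0}tK$. If $U,V$ are convex and contain $0$, then $\operatorname{cone}(U-V)=\operatorname{cone}U-\operatorname{cone}V$.

Let $m\ge1$. For a tuple $\xi=(\xi_1,\dots,\xi_{m-1})$, write $\xi(h)=\sum_{i=1}^{m-1}h^i\xi_i$. When $m=1$, the tuple is empty and $\xi(h)=0$.

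**Definition 2.1** (see [3]). Let $x\in K\subset X$. A sequence $(h_n,x_n)$ with $h_n\to0^+$ and $x_n\in K$ *realizes* $d$ at $(x,\xi)$ if
$$\frac{x_n-x-\xi(h_n)}{h_n^m}\to d .$$
The closed set of all such $d$ is the *$m$th-order contingent set* $T^{(m)}_K(x,\xi)$.

The following property is well known for $m\le 2$; see [4].

**Proposition 2.1.** *If $K$ is convex and $x\in K$, then*
$$T^{(m)}_K(x,\xi)+\operatorname{cl}\operatorname{cone}(K-x)\subset T^{(m)}_K(x,\xi).$$

**Proof.** Let $(h_n,x_n)$ realize $d$, and take $x'\in K$ and $t>0$. For large $n$, the points $x_n+th_n^m(x'-x_n)$ lie in $K$, and they realize $d+t(x'-x)$. The assertion follows because the contingent set is closed. □

For $h>0$ and $x\in X$, put
$$J(h,x)=h^{-m}(x,h,h^2,\dots,h^{m-1})\in X\times\mathbb R^{m-1}.$$

**Definition 2.2.** Let $U,V\subset X$ be bounded convex sets containing $0$. The pair $(U,V)$ is *$m$-linked along $\xi$* if the following holds. Whenever $(h_n,a_n)$ and $(k_n,b_n)$, with $a_n\in U$ and $b_n\in V$, realize the same vector at $(0,\xi)$, we have, for every $\varepsilon>0$,
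$$\big(\operatorname{conv}\{J(k_n,b_n)\}_n-\operatorname{conv}\{J(h_n,a_n)\}_n\big)\cap\varepsilon\big((U-V)\times[-1,1]^{m-1}\big)\ne\emptyset. \tag{1}$$

Thus, averages of the two rescaled sequences can be made to coincide by small corrections from $U$ and $V$, while the corresponding moments of the step sizes almost agree. The definition is symmetric in $U$ and $V$.

**Proposition 2.2.** *Let $U,V$ be as in Definition 2.2, and let $W=U-V$.*

(a) *If $(U,V)$ is $m$-linked along $\xi$ and $T_U^{(m)}(0,\xi)\cap T_V^{(m)}(0,\xi)\ne\emptyset$, then $\operatorname{cone}W$ is a linear subspace.*

(b) *Suppose that $\operatorname{cone}W$ is a subspace and $(U,V)$ is not $m$-linked along $\xi$. Then there are sequences as in Definition 2.2, a linear functional $q$ on $\operatorname{cone}W$ with $q\le1$ on $W$, a polynomial $P(h)=\sum_{i=1}^mc_ih^i$ and $\varepsilon>0$ such that*
$$q(a_n)\le P(h_n),\qquad q(b_n)\ge P(k_n)+\varepsilon k_n^m\qquad\text{for all }n. \tag{2}$$

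(c) *If $\delta\mathbb B\cap(L(U)\cup L(V))\subset W$ for some $\delta>0$, then $(U,V)$ is $m$-linked along $\xi$ for every $m$ and every $\xi$.*

**Proof.** (a) Take two sequences realizing a common vector, with $h_n\le1$, and let $a\in U$. Put $t_n=h_n^m/n$. The points $(1-t_n)a_n+t_na\in U$ realize the same vector. Apply (1) to these points with $\varepsilon=1$. We obtain convex coefficients $\lambda_n$ such that
$$-\Big(\sum_n\lambda_n/n\Big)a\in W+\operatorname{cone}U-\operatorname{cone}V\subset\operatorname{cone}W .$$
Hence $-U\subset\operatorname{cone}W$. By symmetry, $V\subset\operatorname{cone}W$. So the convex cone $\operatorname{cone}W$ contains $-W$ and is a subspace.

(b) Choose sequences and $\varepsilon$ violating (1). The convex set $N=W\times[-1,1]^{m-1}$ is absorbing in $\operatorname{cone}W\times\mathbb R^{m-1}$. By the algebraic separation theorem, some linear functional $\Lambda$ on this space satisfies $\Lambda\le1$ on $N$ and
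$$\Lambda J(k_j,b_j)-\Lambda J(h_n,a_n)\ge\varepsilon\qquad\text{for all }j,n.$$
Write $\Lambda(x,s)=q(x)-\sum_{i<m}c_is_i$. Put $c_m=\sup_n\Lambda J(h_n,a_n)$, which is finite. Then $q\le1$ on $W$, and (2) holds.

(c) Here $\operatorname{cone}W=L(U)+L(V)$. Suppose that the pair is not $m$-linked along $\xi$. Take the objects given by (b), and let $d$ be the vector realized.

The functional $q$ is bounded above on a ball of $L(U)$ and on a ball of $L(V)$. Its restriction to each subspace is therefore continuous. Dividing the expansions of $a_n$ and $b_n$ by successive powers of the step sizes shows that $\xi_1,\dots,\xi_{m-1},d\in L(U)\cap L(V)$. Put
$$R(h)=h^{-m}\big(q(\xi(h)+h^md)-P(h)\big).$$
By (2) and the continuity of the two restrictions, $\limsup R(h_n)\le0$ and $\liminf R(k_n)\ge\varepsilon$. This is impossible, since the rational function $R$ has a limit in $[-\infty,+\infty]$ as $h\to0^+$. □

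We call a nonempty bounded set $W$ *σ-convex* if $\sum_n\lambda_nw_n\in W$ whenever $w_n\in W$, $\lambda_n\ge0$ and $\sum_n\lambda_n\le1$. Closed bounded convex sets containing $0$ are σ-convex. The property is preserved by continuous linear images, finite sums and intersections. The next result is a form of the open mapping principle for convex series (cf. [11,13]).

**Proposition 2.3.** *Let $W$ be σ-convex, and suppose that $E=\operatorname{cone}W$ is a subspace. Then the gauge $\|\cdot\|_W$ of $W\cap(-W)$ is a complete norm on $E$, and the inclusion of $(E,\|\cdot\|_W)$ in $X$ is continuous. Moreover, every σ-convex set $W'\subset E$ is $\|\cdot\|_W$-bounded. In particular, $W'\subset\kappa W$ for some $\kappa\ge1$.*

**Proof.** The set $W\cap(-W)$ is bounded, symmetric, convex and absorbing in $E$. Its gauge is thus a norm, and the inclusion is continuous.

Let $w_n\in W\cap(-W)$, $t_n\ge0$ and $\sum t_n<\infty$. The series $\sum t_nw_n$ converges in $X$. By σ-convexity, its sum lies in $E$ and $\|\sum_{n>N}t_nw_n\|_W\le\sum_{n>N}t_n$. This proves completeness.

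Let $\gamma$ be the gauge of $W$. If $W$ were not $\|\cdot\|_W$-bounded, there would be $w_n\in W$ with $\gamma(-w_n)>4^n$. Put $s=\sum_{n\ge1}2^{-n}w_n\in W$. Since $s-2^{-n}w_n\in W$, we would have
$$2^n<\gamma(-2^{-n}w_n)\le1+\gamma(-s)\qquad\text{for all }n,$$
a contradiction.

Finally, apply what has been proved to $W''=W+W'$. The complete norms $\|\cdot\|_{W''}\le\|\cdot\|_W$ on $E$ are equivalent by the open mapping theorem. Hence $W'\subset W''$ is $\|\cdot\|_W$-bounded. □

## 3. Higher-order derivatives of cone-convex mappings

Let $F:X\to2^Y$ and $G:X\to2^Z$, with empty values allowed. Write
$$\operatorname{epi}F=\operatorname{Graph}(F+S),\qquad \operatorname{epi}G=\operatorname{Graph}(G+D).$$
In this section, $F$ is $S$-convex and $G$ is $D$-convex, which means that these two sets are convex. Fix $y_0\in F(x_0)$, $z_0\in G(x_0)$, and tuples $\xi\in X^{m-1}$, $\eta\in Y^{m-1}$, $\zeta\in Z^{m-1}$.

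**Definition 3.1** (see [3,12]). The *$S$-directed $m$th-order contingent derivative* of $F$ is given by
$$y\in D_S^{(m)}F(x_0,y_0,\xi,\eta)(d)\iff(d,y)\in T^{(m)}_{\operatorname{epi}F}\big((x_0,y_0),(\xi,\eta)\big).$$
The derivative $D_D^{(m)}G(x_0,z_0,\xi,\zeta)$ is defined likewise. We abbreviate them to $D_S^{(m)}F$ and $D_D^{(m)}G$, and denote the intersection of their domains by $\Omega$.

The linking condition will be imposed on the bounded convex sets
$$U_F=\{a\in\mathbb B:(F(x_0+a)+S)\cap(y_0+\mathbb B)\ne\emptyset\},$$
$$V_G=\{b\in\mathbb B:(G(x_0+b)+D)\cap(z_0+\mathbb B)\ne\emptyset\}.$$
For $l\in Y^*$ and $\mu\in Z^*$, we compare the inequalities
$$l(y-y_0)+\mu(z-z_0)\ge0\qquad\forall x\in X,\ y\in F(x)+S,\ z\in G(x)+D, \tag{3}$$
$$ly+\mu z\ge0\qquad\forall d\in\Omega,\ y\in D_S^{(m)}F(d),\ z\in D_D^{(m)}G(d). \tag{4}$$

**Proposition 3.1.** (a) *If $\Omega\ne\emptyset$, then* (4) *implies* (3).

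(b) *If $(U_F,V_G)$ is $m$-linked along $\xi$ and $l\eta(h)+\mu\zeta(h)\le0$ for all small $h>0$, then* (3) *implies* (4).

**Proof.** Translating the epigraphs, we may assume that $x_0,y_0,z_0$ are zero.

(a) Fix $d\in\Omega$, $y'\in D_S^{(m)}F(d)$ and $z'\in D_D^{(m)}G(d)$. Let $x,y,z$ be as in (3). By Proposition 2.1, for every $t>0$,
$$y'+ty\in D_S^{(m)}F(d+tx),\qquad z'+tz\in D_D^{(m)}G(d+tx).$$
Apply (4), divide by $t$ and let $t\to\infty$.

(b) Let $d,y,z$ be as in (4). Choose $(h_n,(a_n,y_n))$ realizing $(d,y)$ in $\operatorname{epi}F$, and $(k_n,(b_n,z_n))$ realizing $(d,z)$ in $\operatorname{epi}G$. Fix $\varepsilon>0$. After deleting finitely many terms, we have $a_n\in U_F$, $b_n\in V_G$ and
$$ly_n\le-\mu\zeta(h_n)+h_n^m(ly+\varepsilon),\qquad \mu z_n\le\mu\zeta(k_n)+k_n^m(\mu z+\varepsilon). \tag{5}$$
The first estimate uses $l\eta(h_n)\le-\mu\zeta(h_n)$.

By (1), there are $a\in U_F$, $b\in V_G$ and finitely supported sequences $\alpha_n,\beta_n\ge0$ such that
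$$\sum\alpha_nh_n^m=\sum\beta_nk_n^m=1,\qquad\Big|\sum\beta_nk_n^i-\sum\alpha_nh_n^i\Big|\le\varepsilon\quad(1\le i<m), \tag{6}$$
and
$$x:=\sum\alpha_na_n+\varepsilon a=\sum\beta_nb_n+\varepsilon b .$$
Choose $y'\in(F(a)+S)\cap\mathbb B$ and $z'\in(G(b)+D)\cap\mathbb B$. Both epigraphs are convex and contain the origin. Hence, for small $t>0$,
$$t\Big(x,\sum\alpha_ny_n+\varepsilon y'\Big)\in\operatorname{epi}F,\qquad t\Big(x,\sum\beta_nz_n+\varepsilon z'\Big)\in\operatorname{epi}G .$$
It follows from (3), (5) and (6) that
$$\begin{aligned}0&\le\sum\alpha_n\,ly_n+\sum\beta_n\,\mu z_n+\varepsilon(\|l\|+\|\mu\|)\\&\le ly+\mu z+\varepsilon\Big(2+\|l\|+\|\mu\|+\sum_{i<m}|\mu\zeta_i|\Big).\end{aligned}$$
Letting $\varepsilon\to0$ gives (4). □

For convex sets $A,B$ containing $x_0$, we write
$$A_0=(A-x_0)\cap\mathbb B,\qquad B_0=(B-x_0)\cap\mathbb B,$$
and consider the condition
$$\operatorname{cone}(A-B)=L(A)+L(B). \tag{7}$$
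It holds under the Attouch–Brezis condition. It also holds if some common point is interior to each set relative to that set's closed affine hull.

**Proposition 3.2.** *Let $A=\operatorname{Dom}F$ and $B=\operatorname{Dom}G$. The pair $(U_F,V_G)$ is $m$-linked along $\xi$ in each of the following cases:*

(a) *$G+D$ is pseudo-Lipschitzian at $(x_0,z_0)$, or $F+S$ is pseudo-Lipschitzian at $(x_0,y_0)$;*

(b) *$X$ is finite dimensional and the relative interiors of $A$ and $B$ meet;*

(c) *$\operatorname{epi}F$ and $\operatorname{epi}G$ are closed, and* (7) *holds;*

(d) *$\operatorname{epi}F$, $\operatorname{epi}G$, $A$ and $B$ are closed, and $(A_0,B_0)$ is $m$-linked along $\xi$.*

**Proof.** Put $W=U_F-V_G$. By convexity, $\operatorname{cone}U_F=\operatorname{cone}(A-x_0)$ and $\operatorname{cone}V_G=\operatorname{cone}(B-x_0)$. Thus
$$\operatorname{cone}W=\operatorname{cone}(A-B),\qquad L(U_F)=L(A),\qquad L(V_G)=L(B).$$
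In cases (a)–(c), we verify the hypothesis of Proposition 2.2(c).

(a) The pseudo-Lipschitz property of $G+D$ gives $M>0$ with $z_0\in G(x)+D+M\|x-x_0\|\mathbb B$ for all $x$ near $x_0$. So $V_G$, and hence $W$, is a neighborhood of $0$. The argument for $F+S$ is the same.

(b) The convex set $W$ is absorbing in the finite dimensional space $L(A)+L(B)$. It is therefore a neighborhood of $0$ in that space.

(c) The sets $U_F$ and $V_G$ are projections of closed bounded convex sets containing the origin. Hence $W$ is σ-convex. Apply Proposition 2.3 to $W'=\mathbb B\cap L(A)$ and to $W'=\mathbb B\cap L(B)$.

(d) Suppose that two sequences in $U_F\subset A_0$ and $V_G\subset B_0$ realize the same vector. By Proposition 2.2(a), $\operatorname{cone}W=\operatorname{cone}(A_0-B_0)$ is a subspace. Both $W$ and $A_0-B_0$ are σ-convex, so $A_0-B_0\subset\kappa W$ for some $\kappa\ge1$. Now (1) for $(A_0,B_0)$, with $\varepsilon/\kappa$ in place of $\varepsilon$, gives (1) for $(U_F,V_G)$. □

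Below, a *closed convex function* is a lower semicontinuous convex function with values in $\mathbb R\cup\{+\infty\}$. Such a function with $f(0)=0$ is called *steep* if $(0,-1)\in\operatorname{cl}\operatorname{cone}(\operatorname{epi}f)$. Adding a continuous linear functional preserves steepness.

**Proposition 3.3.** *Let $A,B$ be closed convex sets containing $x_0=0$.*

(a) *If $\operatorname{cone}(A-B)$ is not a subspace, there are closed convex functions $f,g$ with domains $A,B$ such that both are nonpositive on their domains, both vanish on $A\cap B$, and one of them is steep.*

(b) *Let $q$ be a linear functional on $\operatorname{span}A$ with $q\le1$ on $A_0$. Let $a_n\in A_0$, $q(a_n)\le r_n$ and $(a_n,r_n)\to(0,0)$. Then there is a closed convex function $f$ with domain $A$ such that $f\ge q$ on $A$, $f(0)=0$, and $f(a_n)\le r_n$ for all $n$.*

**Proof.** (a) If both $-A$ and $B$ were contained in $\operatorname{cone}(A-B)$, this cone would be a subspace. Interchanging $A$ and $B$ if necessary, choose $a\in A$ with $-a\notin\operatorname{cone}(A-B)$. The set
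$$K=\{(ta,s):0\le t\le1,\ -\sqrt t\le s\le0\}$$
is compact and convex. Hence $(K+A\times\mathbb R_+)\cap(A\times\mathbb R)$ is the epigraph of a closed convex function $f$ with domain $A$, and $-1\le f\le0$ on $A$.

If $x=ta+a'\in B$ with $a'\in A$ and $t>0$, then $-a=(a'-x)/t\in\operatorname{cone}(A-B)$, which is excluded. So $f=0$ on $A\cap B$. Since $(\sqrt t\,a,-1)\in\operatorname{cone}(\operatorname{epi}f)$ for $0<t\le1$, the function $f$ is steep. Take for $g$ the indicator function of $B$.

(b) Put
$$K=\Big\{\sum_n\lambda_n(a_n,r_n):\lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\},\qquad C=\{(ta,s):a\in A_0,\ 0\le t\le s\}.$$
The set of admissible $(\lambda_n)$ is compact in the product topology. The sum depends continuously on $(\lambda_n)$ because $(a_n,r_n)\to0$. Thus $K$ is compact and convex. Since $A_0$ is closed, bounded and convex, $C$ is a closed convex cone.

Clearly $q(x)\le s$ for $(x,s)\in C$. For $(x,r)=\sum\lambda_n(a_n,r_n)\in K$, we have $\sum_{n>N}\lambda_na_n\in(\sum_{n>N}\lambda_n)A_0$. Therefore
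$$q(x)\le\sum_{n\le N}\lambda_nr_n+\sum_{n>N}\lambda_n\to r\qquad(N\to\infty).$$
So $q(x)\le r$ for every $(x,r)\in K+C$, although $q$ may be discontinuous.

The projection of $C$ on $X$ contains $A$. Hence the closed convex set $(K+C)\cap(A\times\mathbb R)$ is the epigraph of a function with the required properties. □

## 4. Higher-order Mond–Weir duality and its exact qualifications

We consider the problem
$$\text{(GVOP)}\qquad\min\ F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,$$
with feasible set $Q$. A pair $(x_0,y_0)$ is *feasible* if $x_0\in Q$ and $y_0\in F(x_0)$. It is a *solution* if, in addition, $F(Q)\cap(y_0-\operatorname{int}S)=\emptyset$.

Fix arbitrary points $(u_i,v_i,w_i)\in X\times Y\times Z$, $1\le i<m$. A *base point* is a triple $(x_0,y_0,z_0)$ with $y_0\in F(x_0)$ and $z_0\in G(x_0)$. At such a point, we take the derivatives along the directions
$$\xi_i=u_i-x_0,\qquad\eta_i=v_i-y_0,\qquad\zeta_i=w_i-z_0 .$$
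The dual problem, whose variables are the base point and the pair $(l,\mu)$, is
$$\begin{aligned}\text{(DGVOP)}\qquad\max\quad&y_0\\ \text{s.t.}\quad&\Omega\ne\emptyset\ \text{ and (4) holds},\\&\mu z_0\ge0,\quad l\in S^+\setminus\{0\},\quad\mu\in D^+.\end{aligned}$$
A feasible point $(x_0,y_0,z_0,l,\mu)$ is a *solution* if no feasible point has its objective value in $y_0+\operatorname{int}S$. We say that *strong duality holds* at $(x_0,y_0,z_0)$ if some $(l,\mu)$ completes this triple to a solution of (DGVOP).

**Remark 4.1.** In [12], it is assumed that $(u_i,v_i)\in\operatorname{epi}F$ and $(u_i,w_i)\in\operatorname{epi}G$. For convex epigraphs, the curves $(x_0+\xi(h),y_0+\eta(h))$ and $(x_0+\xi(h),z_0+\zeta(h))$ then lie in the epigraphs for small $h$. So $0\in\Omega$ at every base point, and (DGVOP) is exactly the dual of [12]. For other directions, the requirement $\Omega\neq\emptyset$ prevents (4) from being vacuous.

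**Theorem 4.1** (*Weak duality*). *Let $F$ be $S$-convex and $G$ be $D$-convex. If $(x,y)$ is feasible for* (GVOP) *and $(x_0,y_0,z_0,l,\mu)$ is feasible for* (DGVOP), *then $ly\ge ly_0$.*

**Proof.** Take $z\in G(x)\cap(-D)$. By Proposition 3.1(a), $l(y-y_0)\ge\mu z_0-\mu z\ge0$. □

**Definition 4.1.** (a) The directions are *critical* if
$$\liminf_{h\to0^+}\frac{\operatorname{dist}(\eta(h),-S)+\operatorname{dist}(z_0+\zeta(h),-D)}{h^{m-1}}=0. \tag{8}$$

(b) (GVOP) is *calm* at $y_0$ if there is $e\in\operatorname{int}S$ such that
$$y+\|z\|e\notin y_0-\operatorname{int}S\qquad\forall x\in X,\ y\in F(x)+S,\ z\in G(x)+D. \tag{9}$$

(c) A *Lagrange pair* at $y_0$ is a pair $(l,\mu)\in(S^+\setminus\{0\})\times Z^*$ such that
$$l(y-y_0)+\mu z\ge0\qquad\forall x\in X,\ y\in F(x)+S,\ z\in G(x)+D. \tag{10}$$

**Theorem 4.2** (*Strong duality*). *Assume that:*

(i) *$F$ is $S$-convex and $G$ is $D$-convex;*

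(ii) *$(x_0,y_0)$ is a solution of* (GVOP) *and $z_0\in G(x_0)\cap(-D)$;*

(iii) *the directions are critical and $\Omega\ne\emptyset$;*

(iv) *$(U_F,V_G)$ is $m$-linked along $\xi$.*

*Then strong duality holds at $(x_0,y_0,z_0)$ if and only if* (GVOP) *is calm at $y_0$. Moreover, $(x_0,y_0,z_0,l,\mu)$ solves* (DGVOP) *if and only if $(l,\mu)$ is a Lagrange pair at $y_0$.*

**Proof.** We first show that calmness is equivalent to the existence of a Lagrange pair. This step is classical (cf. [6,8]).

Suppose that (9) holds. The convex set
$$M=\{(y-y_0,z):x\in X,\ y\in F(x)+S,\ z\in G(x)+D\}$$
contains $(0,0)$. It misses the nonempty open convex cone $O=\{(y,z):y+\|z\|e\in-\operatorname{int}S\}$. Hence some $(l,\mu)\in Y^*\times Z^*$ is nonnegative on $M$ and negative on $O$. Since $(-\operatorname{int}S)\times\{0\}\subset O$, we have $l\in S^+\setminus\{0\}$. So $(l,\mu)$ is a Lagrange pair.

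Conversely, given a Lagrange pair, choose $e\in\operatorname{int}S$ with $le\ge\|\mu\|$. Then (10) gives $l(y+\|z\|e-y_0)\ge0$, which implies (9).

It remains to prove the last assertion. If $(x_0,y_0,z_0,l,\mu)$ is feasible for (DGVOP), then (10) follows from Proposition 3.1(a) and $\mu z_0\ge0$.

Now let $(l,\mu)$ be a Lagrange pair. Taking $x=x_0$, $y=y_0$ and $z\in z_0+D$ in (10), we get $\mu\in D^+$ and $\mu z_0\ge0$. Since $z_0\in-D$, it follows that $\mu z_0=0$. Thus (3) holds.

The polynomial $\pi(h)=l\eta(h)+\mu\zeta(h)$ has degree at most $m-1$ and satisfies
$$\pi(h)\le\|l\|\operatorname{dist}(\eta(h),-S)+\|\mu\|\operatorname{dist}(z_0+\zeta(h),-D).$$
By (8), either $\pi=0$ or its lowest nonzero coefficient is negative. In both cases, $\pi(h)\le0$ for small $h>0$. Proposition 3.1(b) gives (4), so $(x_0,y_0,z_0,l,\mu)$ is feasible.

Finally, a feasible point $(\hat x,\hat y,\hat z,\hat l,\hat\mu)$ with $\hat y\in y_0+\operatorname{int}S$ would satisfy $\hat l\hat y>\hat ly_0$, contrary to Theorem 4.1. □

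The usual regularity conditions imply calmness (cf. [13]). *Slater's condition* means that $G(\operatorname{Dom}F)\cap(-\operatorname{int}D)\ne\emptyset$.

**Proposition 4.1.** *Assume* (i) *and* (ii). *Suppose that Slater's condition holds, or that both epigraphs are closed and $Z_0=\operatorname{cone}(G(\operatorname{Dom}F)+D)$ is a closed subspace. Then* (GVOP) *is calm at $y_0$.*

**Proof.** The convex set $\Gamma=\{(x,y,z):y\in F(x)+S,\ z\in G(x)+D\}$ contains $(x_0,y_0,0)$. Let $W$ be the projection on $Z$ of $\Gamma\cap((x_0,y_0,0)+\mathbb B)$. Then $\operatorname{cone}W=Z_0$.

Under Slater's condition, $G(\bar x)+D$ is a neighborhood of $0$ for some $\bar x\in\operatorname{Dom}F$. Convex combinations with $(x_0,y_0,0)$ show that $W$ is also a neighborhood of $0$. In the other case, Proposition 2.3 applies to $W$. In both cases, $Z_0$ is a subspace and $\delta\mathbb B\cap Z_0\subset W$ for some $\delta>0$.

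Choose $e\in\operatorname{int}S$ with $\delta e-\mathbb B\subset S$, and suppose that $(x,y,z)\in\Gamma$ violates (9). By (ii), $z\ne0$. Take $(x',y',-\delta z/\|z\|)\in\Gamma$ with $\|y'-y_0\|\le1$. The convex combination of these two points with weights proportional to $\delta$ and $\|z\|$ has the form $(x'',y'',0)\in\Gamma$. Thus $x''\in Q$, and
$$(\delta+\|z\|)(y''-y_0)=\delta(y-y_0+\|z\|e)-\|z\|\big(\delta e-(y'-y_0)\big)\in-\operatorname{int}S .$$
This contradicts (ii). □

**Remark 4.2.** Theorem 4.2 contains [12, Theorem 4.2], where $z_0\in-D$ is used in the proof. The assumptions $v_i-y_0\in-S$ and $w_i\in-D$ made there force the numerator in (8) to vanish for small $h$. With Remark 4.1, this gives (iii). The pseudo-Lipschitz assumption gives (iv) by Proposition 3.2(a). The Slater-type assumption is replaced by calmness, which is necessary for the conclusion.

**Theorem 4.3** (*Converse duality*). *Let $F$ be $S$-convex and $G$ be $D$-convex. If $(x_0,y_0,z_0,l,\mu)$ is feasible for* (DGVOP) *and $x_0\in Q$, then $(x_0,y_0)$ solves* (GVOP).

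**Proof.** By Theorem 4.1, $ly\ge ly_0$ for every $y\in F(Q)$, and $l$ is positive on $\operatorname{int}S$. □

We now turn to necessity. A problem is called *closed convex* if both epigraphs are closed and convex. It is called *scalar* if $Y=Z=\mathbb R$, $S=D=\mathbb R_+$, and $F,G$ are single-valued on their domains. Conditions (ii) and (iii) are those of Theorem 4.2.

**Theorem 4.4** (*Exact condition at a point*). *Let $A,B\subset X$ be closed and convex, let $x_0\in A\cap B$, and let $\xi\in X^{m-1}$. Consider all closed convex problems on $X\times\mathbb R$ with*
$$\operatorname{Dom}F=A\times\mathbb R,\qquad\operatorname{Dom}G=B\times\mathbb R,$$
*together with base points and directions that satisfy* (ii) *and* (iii) *and have $X$-components $x_0$ and $\xi$. The following are equivalent:*

(a) *$(A_0,B_0)$ is $m$-linked along $\xi$;*

(b) *strong duality holds for each of these problems that is calm at $y_0$;*

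(c) *strong duality holds for each of these problems that is scalar, satisfies Slater's condition and has $\eta=\zeta=0$.*

**Proof.** (a)⇒(b). Let $\tau\in\mathbb R^{m-1}$ be the component of the directions in the extra variable. By Proposition 3.2(d) and Theorem 4.2, it suffices to show that $(A_0\times[-1,1],B_0\times[-1,1])$ is $m$-linked along $(\xi,\tau)$.

For two sequences realizing a common vector $(d,\sigma)$, the extra coordinates have the form
$$\tau(h_n)+h_n^m(\sigma+o(1))\qquad\text{and}\qquad\tau(k_n)+k_n^m(\sigma+o(1)).$$
Delete finitely many terms so that both $o(1)$ terms have modulus at most $\varepsilon$. Then apply (1) to the $X$-components. The extra coordinate of the resulting difference of averages has modulus at most $\varepsilon(2+\sum|\tau_i|)$. Since $\varepsilon$ is arbitrary, the enlarged pair is $m$-linked.

(b)⇒(c) follows from Proposition 4.1.

(c)⇒(a). Let $x_0=0$, and suppose that (a) fails. We claim that there are closed convex functions $f,g$ with domains $A,B$ satisfying
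$$f(0)=g(0)=0,\qquad f+g\ge0, \tag{11}$$
together with $c\in\mathbb R^{m-1}$, $d\in X$ and $r,s\in\mathbb R$ such that
$$(d,r)\in T^{(m)}_{\operatorname{epi}f}(0,(\xi,c)),\qquad(d,s)\in T^{(m)}_{\operatorname{epi}g}(0,(\xi,-c)),\qquad r+s<0. \tag{12}$$

*Case 1:* $\operatorname{cone}(A-B)$ is not a subspace. Since (a) fails, some $d$ is realized in both $A_0$ and $B_0$. Take $f,g$ from Proposition 3.3(a), and let $c=0$. Both contingent sets in (12) contain $(d,0)$. By steepness and Proposition 2.1, one of them contains $(d,-1)$.

*Case 2:* $\operatorname{cone}(A-B)$ is a subspace. Take the sequences and $q,P,\varepsilon$ from Proposition 2.2(b), applied to $(A_0,B_0)$. Let $d$ be the vector realized. Apply Proposition 3.3(b) to $A$, $q$ and $(a_n,P(h_n))$ to obtain $f$. Apply it to $B$, $-q$ and $(b_n,-P(k_n)-\varepsilon k_n^m)$ to obtain $g$. Then (11) holds, and (12) holds with
$$c=(c_1,\dots,c_{m-1}),\qquad r=c_m,\qquad s=-c_m-\varepsilon.$$
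This proves the claim.

On $A\times\mathbb R$ and $B\times\mathbb R$, respectively, define
$$F(x,t)=\{f(x)-t\},\qquad G(x,t)=\{g(x)+t\}.$$
This problem is closed convex, and Slater's condition holds at $(0,-1)$. At feasible points, $f(x)-t\ge f(x)+g(x)\ge0$. So the origin is a solution, with $y_0=z_0=0$.

Take the directions $(\xi,c)$ and $\eta=\zeta=0$, which are critical. Inserting $t=c(h)+\sigma h^m$ along the sequences realizing (12), we obtain
$$r-\sigma\in D_S^{(m)}F(d,\sigma),\qquad s+\sigma\in D_D^{(m)}G(d,\sigma)\qquad\text{for all }\sigma\in\mathbb R.$$
In particular, $\Omega\ne\emptyset$. For $\sigma=(r-s)/2$, both numbers equal $(r+s)/2<0$. Hence (4) fails for all $l>0$ and $\mu\ge0$, and (c) fails. □

The extra variable cannot be omitted from Theorem 4.4. Let $X=\mathbb R$, $A=\{0\}$, $B=\mathbb R_+$ and $m=1$. The pair is not linked, by Proposition 2.2(a). Yet strong duality always holds, with $\mu=0$ and $l$ supporting $F(0)+S$ at $y_0$. When the domains have two common points, the global result needs no extra variable.

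**Theorem 4.5** (*Exact global condition*). *Let $A,B\subset X$ be closed convex sets with at least two common points, and let $m\ge1$. The following are equivalent:*

(a) $\operatorname{cone}(A-B)=L(A)+L(B)$;

(b) *for every closed convex problem on $X$ with $\operatorname{Dom}F=A$ and $\operatorname{Dom}G=B$, strong duality holds whenever* (ii) *and* (iii) *are satisfied and the problem is calm at $y_0$.*

*If* (a) *fails, there is a scalar closed convex problem with these domains that satisfies Slater's condition and has the following property. Some base point satisfying* (ii) *cannot be completed to a feasible point of* (DGVOP), *for any order and any directions.*

**Proof.** Proposition 3.2(c) and Theorem 4.2 show that (a) implies (b). Zero directions satisfy (iii), so by Proposition 4.1 it remains to prove the last assertion.

Suppose that (a) fails, and put $E=\operatorname{cone}(A-B)$. We first find $x_0$ and $\omega\ne0$ with $x_0\pm\omega\in A\cap B$. After translating $x_0$ to $0$, we also find closed convex functions $f,g$ with domains $A,B$ that satisfy (11), one of them being steep.

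*Case 1:* $E$ is not a subspace. Let $x_0$ be the midpoint of two distinct common points, and use Proposition 3.3(a).

*Case 2:* $E$ is a subspace. We always have $E\subset L(A)+L(B)$. By symmetry, we may thus assume that there is $\bar x\in L(A)\setminus E$. Choose $a_k\in A$, $k\ge1$, such that $\bar x$ lies in the closed span of the differences $a_k-a_j$, and such that $a_1,a_2$ are distinct points of $A\cap B$.

Put $x_1=a_1$ and $x_2=a_2$. For $k\ge3$, we have $a_1-a_k\in-E=E$. Hence $a_1-a_k=s_k(a_k'-b_k')$ with $s_k>0$, $a_k'\in A$ and $b_k'\in B$. Set
$$x_k=\frac{a_k+s_ka_k'}{1+s_k}=\frac{a_1+s_kb_k'}{1+s_k}\in A\cap B .$$
Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|x_k\|<\infty$, and put
$$x_0=\sum_{k\ge1}\lambda_kx_k,\qquad\omega=\min\{\lambda_1,\lambda_2\}(x_1-x_2).$$
Since $A\cap B$ is closed and convex, it contains $x_0$ and $x_0\pm\omega$. For each $k$, the point $x_0$ is a convex combination, with positive weights, of $a_k$ and a point of $A$.

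Translate $x_0$ to $0$. Then $\pm a_k\in\operatorname{cone}A$ for all $k$. Consequently,
$$N:=\operatorname{span}\{a_k:k\ge1\}\subset\operatorname{cone}A\subset E,\qquad\bar x\in\operatorname{cl}N .$$

Apply Proposition 2.3 to $W=A_0-B_0$. The set $N\cap\mathbb B$ is not $\|\cdot\|_W$-bounded. Otherwise, a sequence in $N$ converging to $\bar x$ would be $\|\cdot\|_W$-Cauchy, which would force $\bar x\in E$. By the uniform boundedness principle, some $\|\cdot\|_W$-continuous linear functional $q$ on $E$ is unbounded on $N\cap\mathbb B$. Since $W$ is $\|\cdot\|_W$-bounded, we may scale $q$ so that $q\le1$ on $W$.

Choose $d_n\in N$ with $\|d_n\|\to0$ and $q(d_n)=-1$. Choose $t_n\to0^+$ with $t_nd_n\in A_0$. Proposition 3.3(b), applied to $(t_nd_n,-t_n)$, gives $f\ge q$ on $A$ with $(d_n,-1)\in\operatorname{cone}(\operatorname{epi}f)$. So $f$ is steep. Applied to $B$, $-q$ and the zero sequence, it gives $g\ge-q$ on $B$. Thus (11) holds.

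In either case, choose $p\in X^*$ with $p(\omega)>\max\{g(\omega),f(-\omega)\}$. On $A$ and $B$, respectively, define
$$F(x)=\{f(x)+p(x)\},\qquad G(x)=\{g(x)-p(x)\}.$$
Slater's condition holds at $\omega$. By (11), the origin is a solution, with $y_0=z_0=0$.

Suppose that $(0,0,0,l,\mu)$ is feasible for (DGVOP), for some order and some directions. Then $l>0$, and (3) holds by Proposition 3.1(a). Since $(f+p)(-\omega)<0$, evaluating (3) at $-\omega$ shows that $\mu>0$.

Take $d\in\Omega$. Both derivatives have nonempty values at $d$. By steepness and Proposition 2.1, one of these values is unbounded below. This contradicts (4). □

The first example shows that Theorem 4.2 applies where no condition guaranteeing the subdifferential sum rule, such as those of [2,5,13], can hold.

**Example 4.1.** Let $X=\ell^2\times\ell^2\times\mathbb R$. Define $Hx=(x_n/n)_n$ for $x\in\ell^2$, and let $p=(1/n)_n$. Consider the scalar problem with
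$$F(x,x',t)=\{\langle p,x\rangle+t\}\ \text{ if }x'=0,\qquad G(x,x',t)=\{-t\}\ \text{ if }x'=Hx,$$
and with empty values elsewhere. The origin is a solution, and Slater's condition holds. The domains are closed subspaces, so (7) holds. Hence strong duality holds at the origin for every order and all directions satisfying (iii).

Both domains have empty interior, so neither $F+S$ nor $G+D$ is pseudo-Lipschitzian. Now extend $lF$ and $\mu G$ by $+\infty$ outside their domains. The inclusion $0\in\partial(lF)(0)+\partial(\mu G)(0)$ would imply $lp\in H(\ell^2)$, which is false for $l>0$.

The next example shows that linking is strictly weaker than (7), and that it depends on the order and the directions.

**Example 4.2.** Let $X=\mathbb R\times\ell^2$ and $1\le p<\infty$. Put $|x|_p=\|(nx_n)_n\|_{\ell^p}$ and
$$A=B=\{(t,x):|x|_p\le t\},\qquad x_0=0 .$$
The space $E=\operatorname{cone}(A-B)=\{(t,x):|x|_p<\infty\}$ is dense and proper, so (7) fails. For the norm $|t|+|x|_p$ on $E$, the set $W=A_0-B_0$ is a bounded neighborhood of $0$.

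Let $m=1$ and $p>1$. If $a_n/h_n$ and $b_n/k_n$ lie in $A$ and have the same limit in $X$, their differences are bounded in $E$ and tend to zero coordinatewise. So they tend to zero weakly in $E$, and Mazur's theorem gives (1). Thus first-order strong duality holds for every calm closed convex problem with these domains that has a solution at the vertex.

Let $m=1$ and $p=1$, and let $e_n$ be the unit vectors. Then (1) fails for $a_n/h_n=(1,e_n/n)$ and $b_n/k_n=(1,0)$, because every difference of averages has norm $1$ in $E$.

Finally, let $m=2$ and $\xi_1=(1,0)$. Take $h_n=k_n=1/n$ and
$$a_n=(h_n,0),\qquad b_n=\big(h_n,\ h_n^2(e_1+\dots+e_n)/n\big).$$
Both sequences lie in $A_0$ and realize $0$. By Hölder's inequality, $q(t,x)=\sum_nx_n$ is bounded on $W$. It equals $1$ on the $X$-component of every difference of averages in (1). Hence the pair is not $2$-linked along $\xi_1$ for any of these $p$.

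The proof in [12] rests on the identity $D^{(m)}_{S\times D}(F,G)=D_S^{(m)}F\times D_D^{(m)}G$. The last example shows that this identity can fail under the hypotheses of Theorem 4.2.

**Example 4.3.** Let $f$ and $g$ be the even convex functions on $\mathbb R$ that vanish at $0$ and interpolate $x^2$ linearly between the nodes $4^j$ and $2\cdot4^j$, $j\in\mathbb Z$, respectively. Put $F=\{f\}$ and $G=\{g\}$. At the origin, take $m=2$, $\xi_1=1$ and $\eta_1=\zeta_1=0$.

Conditions (i)–(iv) hold, and $(1,0)$ is a Lagrange pair, so strong duality holds. Using the respective nodes as step sizes, we get $1\in D_S^{(2)}F(0)$ and $1\in D_D^{(2)}G(0)$.

On $(0,\infty)$, the function $(f(x)+g(x))/x^2$ is continuous, invariant under $x\mapsto4x$, and greater than $2$. Its infimum therefore exceeds $2$. Hence $(1,1)\notin D^{(2)}_{S\times D}(F,G)(0)$.

## References

[1] N.L.H. Anh, Higher-order optimality conditions in set-valued optimization using Studniarski derivatives and applications to duality, Positivity 18 (2014) 449–473.

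[2] H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in: J.A. Barroso (Ed.), Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[3] J.P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[4] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[5] R.S. Burachik, V. Jeyakumar, A dual condition for the convex subdifferential sum formula with applications, J. Convex Anal. 12 (2005) 279–290.

[6] J.V. Burke, Calmness and exact penalization, SIAM J. Control Optim. 29 (1991) 493–497.

[7] C.R. Chen, S.J. Li, K.L. Teo, Higher order weak epiderivatives and applications to duality and optimality conditions, Comput. Math. Appl. 57 (2009) 1389–1399.

[8] H.W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, J. Optim. Theory Appl. 54 (1987) 489–501.

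[9] M. Durea, R. Strugariu, Calculus of tangent sets and derivatives of set valued maps under metric subregularity conditions, arXiv:1107.0203.

[10] E. Ernst, M. Théra, On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces, Math. Program. 117 (2009) 149–161.

[11] G.J.O. Jameson, Convex series, Proc. Cambridge Philos. Soc. 72 (1972) 37–47.

[12] S.J. Li, K.L. Teo, X.Q. Yang, Higher-order Mond–Weir duality for set-valued optimization, J. Comput. Appl. Math. 217 (2008) 339–349.

[13] S.M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

[14] P.H. Sach, B.D. Craven, Invex multifunctions and duality, Numer. Funct. Anal. Optim. 12 (1991) 575–591.

[15] M.S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

[16] T. Tang, G. Yu, Higher-order optimality conditions with separated derivatives and sensitivity analysis for set-valued optimization, RAIRO Oper. Res. 58 (2024) 3049–3067.

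[17] N.M. Tung, Second-order efficient optimality conditions for set-valued vector optimization in terms of asymptotic contingent epiderivatives, RAIRO Oper. Res. 55 (2021) 841–860.

[18] Q.L. Wang, S.J. Li, Higher-order weakly generalized adjacent epiderivatives and applications to duality of set-valued optimization, J. Inequal. Appl. 2009 (2009), Article ID 462637.

[19] T. Weir, B. Mond, Generalized convexity and duality in multiple objective programming, Bull. Austral. Math. Soc. 39 (1989) 287–299.
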